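# A direct proof of the Nedich–Ozdaglar separation theorem for nonconvex sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The separation theorem of Nedich and Ozdaglar concerns a set $V\subset\mathbb R^m\times\mathbb R$ that extends upward in all coordinates and does not have $(0,-1)$ as a recession direction. It strongly separates $V$ from any point of the vertical axis outside its closure by a surface $w=\xi-c\sigma(u)$. Here $\sigma$ is any nonnegative convex function with $\sigma(0)=0$ for which $\sigma(u_k)\to0$ forces the positive part of $u_k$ to tend to zero. We prove this theorem in a few lines from the definitions, by rescaling a single sequence. The argument uses no auxiliary lemma or auxiliary set, and convexity enters only through the inequality $\sigma(\lambda u)\le\lambda\sigma(u)$ for $0<\lambda<1$.

**Keywords** Augmenting functions · Nonconvex separation · Duality · Penalty

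## 1 Introduction

Lagrangian duality amounts to supporting the epigraph of the primal function by hyperplanes. For a nonconvex problem, hyperplanes may stay well below this epigraph on the vertical axis, and augmented Lagrangians replace them with curved surfaces.

Rockafellar and Wets [9] develop this approach for convex level-bounded augmenting functions, and Huang and Yang [3] remove the convexity requirement. Rubinov et al. [10] relate zero duality gap to lower semicontinuity of the primal function, assuming that some surface of the given family already lies below the epigraph. Boundedness below for some value of the penalty parameter likewise appears in the criterion stated by Dolgopolik [2, Theorem 2].

Nedich and Ozdaglar [5] assume instead that the downward vertical direction is not a recession direction. Their main result is a separation theorem [5, Proposition 2], from which they obtain their sufficient conditions for zero duality gap and for penalty convergence. Its proof rests on four preparatory lemmas. It translates the set upward, forms the closed cone generated by the translate, finds a horizontal copy of a level set of $\sigma$ that misses this cone, and builds from it a convex region that also misses the cone. Other classes of augmenting functions are studied by Nedić and Ozdaglar [6], Nedić et al. [7], and Wang et al. [11]. Peng et al. [8] use cone separation to characterize strong duality with dual attainment for the sharp augmented Lagrangian.

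In this paper, we prove the theorem of [5] without these constructions. If separation fails, there are points $(u_k,w_k)$ of the set below the surfaces $w=\xi-k\sigma(u)$. We multiply them by
$$\lambda_k=\frac1{1+\xi-w_k}.$$
One inequality then shows that the positive part of $\lambda_ku_k$ tends to zero. This produces either a forbidden point of the closure or the forbidden recession direction.

The ingredients have clear precedents. When $\{w_k\}$ is bounded, the argument is the classical convergence argument for penalty methods (see [4]). Normalizing an unbounded sequence to obtain a recession direction is standard (see [1, 9]). The passage to positive parts, the case distinction on the scale factors, and the use of convexity after rescaling have counterparts in [5], in Step 1 of the proof of Proposition 2, Lemma 4, and Lemma 5, respectively.

Our contribution is to apply one normalization directly to the violating sequence. This removes the cone construction of [5]. It also avoids the two global estimates in the natural reduction to criteria such as those of [2, 10], namely a linear lower bound for the set and a linear growth bound for $\sigma$. We know of no earlier proof of the theorem that is as short or as elementary, although we have not been able to compare ours with the full texts of [6, 7, 11].

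Section 2 recalls the geometric setting. Section 3 contains the theorem and its entire proof. For completeness, Sects. 4 and 5 derive the duality and penalty results of [5], by essentially the same deductions as in that paper.

### 1.1 Notation, terminology, and basics

We write $x'y$ for the inner product and $\mathrm{cl}(V)$ for the closure of a set $V$. Inequalities between vectors are componentwise. The vector $u^+$ has components $\max\{0,u_i\}$, so that
$$u\le u^+,\qquad (\lambda u)^+=\lambda u^+\quad\text{for }\lambda\ge0.$$
We use the convention $0\cdot\infty=0$.

**Definition 1** (*Recession direction*) A vector $d$ is a recession direction of a nonempty set $V$, written $d\in V^\infty$, if $\lambda_kv_k\to d$ for some points $v_k\in V$ and some scalars $\lambda_k\ge0$ with $\lambda_k\to0$.

## 2 Geometric approach

In this section, we recall the framework of [5]. From here on, $V$ is a nonempty subset of $\mathbb R^m\times\mathbb R$, and $\sigma:\mathbb R^m\to(-\infty,\infty]$ is a function with $\sigma(0)=0$.

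### 2.1 Geometric primal and dual problems

The primal value, the dual function, and the dual value are
$$w^*=\inf_{(0,w)\in V}w,\qquad d(c,\mu)=\inf_{(u,w)\in V}\{w+c\sigma(u)+\mu'u\},\qquad d^*=\sup_{c\ge0,\ \mu\in\mathbb R^m}d(c,\mu).$$
Restricting the second infimum to points with $u=0$ gives weak duality:
$$d(c,\mu)\le d^*\le w^*\qquad\text{for all }c\ge0,\ \mu\in\mathbb R^m. \tag{1}$$

### 2.2 Separating surfaces

The function $\sigma$ *strongly separates* $V$ and a point $(0,w_0)$ if $V$ lies on or above a surface $w=\xi-c\sigma(u)$ with $c\ge0$ and $\xi>w_0$. Equivalently, $d(c,0)>w_0$ for some $c\ge0$.

## 3 Separation theorem

In this section, we state the hypotheses and prove the theorem. We begin with the conditions on the set.

**Assumption 1** The set $V$ has the following properties:

(a) It extends upward: if $(u,w)\in V$, $\bar u\ge u$, and $\bar w\ge w$, then $(\bar u,\bar w)\in V$.

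(b) $(0,-1)\notin V^\infty$.

These are parts (b) and (c) of Assumption 1 in [5]. The remaining part, finiteness of $w^*$, is not needed for separation.

**Assumption 2** The function $\sigma$ has the following properties:

(a) $\sigma(u)\ge0$ for all $u$.

(b) For every sequence $\{u_k\}$, if $\sigma(u_k)\to0$, then $u_k^+\to0$.

(c) $\sigma(\lambda u)\le\lambda\sigma(u)$ for all $u$ and all $\lambda\in(0,1)$.

Parts (a) and (b) form Assumption 2 in [5]. There, $\sigma$ is also convex, which gives part (c):
$$\sigma(\lambda u)\le\lambda\sigma(u)+(1-\lambda)\sigma(0)=\lambda\sigma(u).$$
The next proposition therefore contains [5, Proposition 2] in full. In particular, $\sigma$ may be discontinuous, need not be monotone, and may take the value $+\infty$.

**Proposition 1** (Separation) *Let Assumptions 1 and 2 hold, and let $(0,w_0)\notin\mathrm{cl}(V)$. Then there are scalars $c>0$ and $\xi$ such that*
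$$w+c\sigma(u)\ge\xi>w_0\qquad\text{for all }(u,w)\in V.$$

*Proof* The complement of $\mathrm{cl}(V)$ is open, so we can fix $\xi>w_0$ with $(0,\xi)\notin\mathrm{cl}(V)$. Suppose that no $c>0$ works for this $\xi$. Then for each integer $k\ge1$ there is a point $(u_k,w_k)\in V$ with
$$0\le k\sigma(u_k)<\xi-w_k.$$
Set $\lambda_k=1/(1+\xi-w_k)\in(0,1)$. By Assumption 2(a) and (c),
$$0\le\sigma(\lambda_ku_k)\le\lambda_k\sigma(u_k)<\frac1k\cdot\frac{\xi-w_k}{1+\xi-w_k}<\frac1k,$$
so $\lambda_ku_k^+\to0$ by Assumption 2(b). By Assumption 1(a), both $(u_k^+,\xi)$ and $(u_k^+,w_k)$ belong to $V$.

If $\inf_k\lambda_k>0$, then $(u_k^+,\xi)\to(0,\xi)$, contrary to the choice of $\xi$. Otherwise $\lambda_k\to0$ along a subsequence, and along it
$$\lambda_k(u_k^+,w_k)=\bigl(\lambda_ku_k^+,\ \lambda_k(1+\xi)-1\bigr)\to(0,-1),$$
contrary to Assumption 1(b). □

Neither of the two hypotheses that control the unbounded case can be omitted. For Assumption 1(b), take $\sigma(u)=\|u^+\|$, which satisfies Assumption 2. If $w+c\|u^+\|\ge\xi$ on $V$, then scaling and passing to the limit give $w+c\|u^+\|\ge0$ on $V^\infty$. Thus, separation by this function is possible only if $(0,-1)\notin V^\infty$.

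For Assumption 2(c), take $m=1$, $V=\{(u,w)\mid w\ge-u\}$, and $\sigma(u)=\sqrt{u^+}$. All the other parts of Assumptions 1 and 2 hold. However, $-u+c\sqrt u\to-\infty$ as $u\to\infty$ for every $c$, so no separation is possible.

## 4 Application to constrained optimization duality

In this section, we recover the zero duality gap results of [5], first for sets and then for constrained problems.

### 4.1 Necessary and sufficient conditions for geometric zero duality gap

Consider the following condition:
$$\liminf_{k\to\infty}w_k\ge w^*\qquad\text{whenever }(u_k,w_k)\in V\text{ and }u_k\to0. \tag{2}$$

**Proposition 2** (Geometric zero duality gap)

(a) *If $\sigma$ is continuous at $0$ and $d^*=w^*$, then (2) holds.*

(b) *If Assumptions 1 and 2 hold, $w^*$ is finite, and (2) holds, then*
$$\lim_{c\to\infty}d(c,0)=d^*=w^*.$$

*Proof* (a) Let $(u_k,w_k)\in V$ with $u_k\to0$. For any $c\ge0$ and $\mu$, we have $d(c,\mu)\le w_k+c\sigma(u_k)+\mu'u_k$, and the last two terms tend to zero. Hence $d(c,\mu)\le\liminf_kw_k$. Taking the supremum over $(c,\mu)$ gives (2).

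(b) Let $w_0<w^*$. By (2), $(0,w_0)\notin\mathrm{cl}(V)$, so Proposition 1 gives $\bar c>0$ with $d(\bar c,0)>w_0$. Using $\sigma\ge0$ and (1), we obtain
$$w_0<d(c,0)\le d^*\le w^*\qquad\text{for all }c\ge\bar c.$$
Since $w_0<w^*$ is arbitrary, the claim follows. □

### 4.2 Constrained optimization duality

Let $X\subset\mathbb R^n$ be nonempty, let $f_0,\dots,f_m:\mathbb R^n\to(-\infty,\infty]$, and write $f=(f_1,\dots,f_m)$. Consider minimizing $f_0(x)$ subject to $x\in X$ and $f(x)\le0$. The primal function and the augmented dual function of this problem are
$$p(u)=\inf_{x\in X,\ f(x)\le u}f_0(x),\qquad q(c,\mu)=\inf_{\substack{x\in X,\ u\in\mathbb R^m\\ f(x)\le u}}\{f_0(x)+c\sigma(u)+\mu'u\}.$$
Put $f^*=p(0)$, $q^*=\sup_{c\ge0,\,\mu}q(c,\mu)$, and $\mathrm{epi}(p)=\{(u,w)\in\mathbb R^m\times\mathbb R\mid p(u)\le w\}$.

**Proposition 3** (Zero duality gap)

(a) *If $\sigma$ is continuous at $0$ and $q^*=f^*$, then $p$ is lower semicontinuous at $0$.*

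(b) *Suppose that $f^*$ is finite, $(0,-1)\notin(\mathrm{epi}(p))^\infty$, $p$ is lower semicontinuous at $0$, and Assumption 2 holds. Then $\lim_{c\to\infty}q(c,0)=q^*=f^*$.*

*Proof* If $p\equiv+\infty$, part (a) is trivial and part (b) does not apply. Otherwise, take $V=\mathrm{epi}(p)$. Then $w^*=f^*$, and Assumption 1(a) holds because $p$ is nonincreasing. Condition (2) says exactly that $p$ is lower semicontinuous at $0$.

For fixed $u$, the infimum over $w$ in $d(c,\mu)$ and the infimum over $x$ in $q(c,\mu)$ agree. Both equal $p(u)+c\sigma(u)+\mu'u$ when $c\sigma(u)$ is finite, and both equal $+\infty$ otherwise. Hence $d=q$, and Proposition 2 applies. □

## 5 Application to penalty methods

In this section, we set $\mu=0$. The geometric penalty results [5, Propositions 9 and 10] are already contained in Proposition 2, since $d(c,0)\to w^*$ implies $d^*=w^*$ by (1). For the constrained problem and $c>0$, define
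$$\tilde f(c)=\inf_{x\in X}\{f_0(x)+c\sigma(f(x))\},$$
where $\sigma(f(x))$ is read as $+\infty$ if some component of $f(x)$ is infinite.

**Proposition 4** (Penalty convergence) *Let $\sigma$ be nondecreasing.*

(a) *If $\sigma$ is continuous at $0$ and $\lim_{c\to\infty}\tilde f(c)=f^*$, then $p$ is lower semicontinuous at $0$.*

(b) *Under the hypotheses of Proposition 3(b), $\lim_{c\to\infty}\tilde f(c)=f^*$.*

*Proof* When $f(x)$ is finite, monotonicity shows that $u=f(x)$ minimizes $\sigma(u)$ over $u\ge f(x)$. The remaining points $x$ affect neither $\tilde f(c)$ nor $q(c,0)$. Hence
$$\tilde f(c)=q(c,0)\le q^*\le f^*\qquad\text{for all }c>0,$$
where the last inequality follows by taking $u=0$ in the definition of $q$. Both parts now follow from Proposition 3. □

## 6 Conclusions

We proved the separation theorem of Nedich and Ozdaglar by rescaling one sequence of points that violate the desired inequality. The proof applies to every nonempty upward-extending set for which $(0,-1)$ is not a recession direction, and to every function with $\sigma(0)=0$ that satisfies Assumption 2. It requires no finiteness of the primal value, and it uses convexity only along segments from the origin. The duality and penalty results of [5] follow under their original hypotheses.
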